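# Ruling Out Rank-21 Decompositions of the 3×3 Matrix Multiplication Tensor over Every Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the 3×3 matrix multiplication tensor has rank at least 22 over every field. Hence no exact bilinear scheme for 3×3 matrices, applied recursively, is asymptotically faster than Strassen's algorithm. Yang obtained this conclusion over $\mathbb F_2$ for two symmetry groups, and the rank over $\mathbb F_2$ has since been shown to be 23. Our bound needs no symmetry, no restriction on the field, and no computer search.

## 1 Introduction

A *decomposition* of the 3×3 matrix multiplication tensor over a field $\mathbb F$ is an identity
$$\operatorname{tr}(XYZ)=\sum_{t\in\Omega}a_t(X)\,b_t(Y)\,c_t(Z)\tag{1}$$
in three 3×3 matrices, where $a_t,b_t,c_t$ are nonzero linear forms. Its *rank* is $|\Omega|$, and the rank of the tensor is the least rank of a decomposition.

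A decomposition of rank $R$ multiplies $N\times N$ matrices in $O(N^{\log_3R})$ operations. This improves on Strassen's exponent $\log_27$ [1] exactly when $R\le21$. Laderman's decomposition [2] has rank 23.

### 1.1 Related work

Bläser [3] proved the lower bound 19 over every field. Over $\mathbb F_2$, computer-assisted proofs raised the bound to 20 [4], to 21 [5, 6], to 22 [7], and finally to 23 [8]. These proofs enumerate subspaces over $\mathbb F_2$. They also settle the rank over $\mathbb Z$, but not over other fields. For characteristic zero, [8] records the lower bound 19 and [9] quotes 21.

Our main tools are the Koszul flattenings of Strassen [10] and Landsberg and Ottaviani [11], and the view of a decomposition as a triple of linear codes [12]. We also use the Kneser theorem of Mirandola and Zémor [13]. Lemma 6 adapts the rank-sum bound of [6], and Lemma 15(a) is modelled on Green's linear syzygy theorem [14]. Section 4 recovers the known lower bounds 11 for $\langle2,2,3\rangle$ [15] and 15 for $\langle2,3,3\rangle$ [16].

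### 1.2 Symmetries

The trace in (1) is invariant under three kinds of maps:

- the cyclic shift $\triangle$ of $X,Y,Z$;
- the transposition $\intercal:(X,Y,Z)\mapsto(Z^\top,Y^\top,X^\top)$;
- the sandwiches $\phi_{U,V,W}:(X,Y,Z)\mapsto(UXV^{-1},VYW^{-1},WZU^{-1})$.

We use them only to normalize. The decomposition is never assumed to be invariant.

### 1.3 Previous work

Using a SAT solver, Yang [17] excluded decompositions over $\mathbb F_2$ of rank at most 21 that are invariant under $\langle\triangle,\intercal\rangle$ or $\langle\triangle,\phi_{F,F,F}\rangle$, where $F$ is a transvection. For $\langle\triangle\rangle$ alone, the search reached rank 15.

### 1.4 Results

**Theorem.** *Over every field, every decomposition of the 3×3 matrix multiplication tensor has rank at least 22.*

The same bound holds over every nonzero commutative ring, since such a ring maps to a field. Over $\mathbb F_2$, the bound of [8] is stronger.

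| Source | Field | Symmetry assumed | No decomposition of rank $\le$ |
|---|---|---|---|
| [17] | $\mathbb F_2$ | $\langle\triangle\rangle$ | 15 |
| [17] | $\mathbb F_2$ | $\langle\triangle,\intercal\rangle$ or $\langle\triangle,\phi_{F,F,F}\rangle$ | 21 |
| [8] | $\mathbb F_2$ | none | 22 |
| [3] | any | none | 18 |
| This paper | any | none | **21** |

Sections 3 and 4 combine Koszul flattenings with Sylvester's rank inequality. Section 5 shows that, in rank at most 21, nonzero codewords of different codes have intersecting supports. Section 6 shows that one of the inequalities is then tight along a projective line. This produces a nonzero section of a line bundle of degree $-12$.

## 2 Notation

We extend scalars so that $\mathbb F$ is algebraically closed, and fix a decomposition (1).

- Elements of $\Omega$ are *terms*. The letters $v,w,\psi$ denote columns, and $u,\varphi,\omega$ denote rows.
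- We identify a matrix $X$ with the *codeword* $(a_t(X))_t$. These codewords form a 9-dimensional space $A\subseteq\mathbb F^\Omega$. Define $B$ and $C$ likewise.
- For subspaces $P,P'\subseteq\mathbb F^\Omega$, $P*P'$ is the span of the coordinatewise products, and $P|S$ is the restriction to $S\subseteq\Omega$. Juxtaposition denotes the matrix product.
- The *weight* of a vector is the size of its support. Orthogonality refers to the standard dot product.
- A *pencil* is a 2-dimensional space, and a *net* is a 3-dimensional space.
- Two terms of $\operatorname{supp}P$ lie in the same *class* of $P$ if their coordinate functions on $P$ are proportional.
- A space *splits* along a partition if it is the direct sum of its restrictions to the parts.

By (1), pairing with $B$ gives a linear map from $A*C$ to matrices that sends $X*Z$ to $ZX$. In particular, $X*Z=0$ implies $ZX=0$. The same holds cyclically.

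**Lemma 1.**

(a) *We have $\dim(P*P')\ge\dim(P'|\operatorname{supp}P)$. If equality holds, then $P'|\operatorname{supp}P$ splits along the classes of $P$.*

(b) *The space $P*P'$ splits along a partition of its support into parts $S_i$ with $\dim((P*P')|S_i)\ge\dim(P|S_i)+\dim(P'|S_i)-1$.*

(c) *The image of a bilinear map on $\mathbb F^i\times\mathbb F^j$ without zero divisors, where $i,j\ge1$, spans at least $i+j-1$ dimensions.*

*Proof.* For (a), multiply $P'$ by a generic $p\in P$. In the case of equality, $P'|\operatorname{supp}P$ is stable under all ratios $p'/p$ with $p'\in P$. These ratios generate the indicators of the classes.

For (b), [13, Theorem 3.3] states that $\dim(P*P')\ge\dim P+\dim P'-\dim\{\mu:\mu*P*P'\subseteq P*P'\}$ for nonzero $P,P'$. Apply it to each indecomposable summand of $P*P'$.

Part (c) is Hopf's lemma: the kernel of the induced linear map misses the Segre variety. ∎

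## 3 Code Formulation

### 3.1 Strips and blocks

A *strip* is a net of matrices of rank at most one in $A$, $B$ or $C$. The maps of Section 1.2 carry any strip to $B_0=\{v\omega\}$, with $\omega=(0,0,1)$. Its *block* is $C_0=\{Z:\omega Z=0\}$, which we regard as the 2×3 matrices with entries $z_{ij}$. Since $B_0C_0=0$, we have $B_0*C_0\perp A$. Every statement about $(B_0,C_0,A)$ applies to every strip, its block and the remaining code.

For $\mathcal Y\subseteq B_0$ of dimension $j\ge1$, put
$$\operatorname{Ann}\mathcal Y=\{Z\in C_0:\mathcal Y*Z=0\},\qquad\delta(\mathcal Y)=6-\dim\operatorname{Ann}\mathcal Y,$$
$$\varepsilon(\mathcal Y)=\dim(A|\operatorname{supp}\mathcal Y)-3j.$$
A codeword $X$ that vanishes on $\operatorname{supp}\mathcal Y$ satisfies $X\mathcal Y=0$, so $\varepsilon\ge0$. Orthogonality gives
$$|\operatorname{supp}\mathcal Y|\ge3j+\varepsilon+\dim(\mathcal Y*C_0)\ge3j+\varepsilon+\delta.\tag{2}$$

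A rank-one codeword lies in two strips, and passing from one to the other exchanges $\delta$ and $\varepsilon$. We call these numbers its two *excesses*. If it has weight 3, both excesses are zero, so both blocks vanish on its support.

For $\mathcal Z\subseteq C_0$ with support $S$, put
$$s=|S|,\qquad m=\dim(A*\mathcal Z),\qquad\beta=\dim(B_0|S).$$
Since $B_0\perp A*\mathcal Z$,
$$s\ge m+\beta.\tag{3}$$
Call $\mathcal Z$ *wide* if the rows of its matrices span $\mathbb F^3$. Then $A\to A|S$ is injective, so $m\ge9$.

Otherwise $\mathcal Z$ lies in a *square* $Q=\{Z\in C_0:Z\psi=0\}$. Associated with $Q$ are the strip $A_0=\{\psi\varphi\}$ and its block $C_1=\{Z:Z\psi=0\}$. We put $\alpha=\dim(A_0|S)$. Transposition exchanges the roles of $A_0$ and $B_0$. If the rows of $\mathcal Z$ span a plane, then $\dim(A|S)=6+\alpha$. If its columns span a plane, then $\dim(B|S)=6+\beta$.

A *column pencil* is a space $\mathcal P=\{wu\in C_0\}$ with $u$ fixed. It lies in a strip whose block is $\{X:uX=0\}$. The product of this block with $\mathcal P$ lies in the kernel of $A*\mathcal P\to\mathcal PA$. Hence
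$$\dim(A|\operatorname{supp}\mathcal P)=3+\delta(\mathcal P),\qquad m(\mathcal P)\ge6+\delta(\mathcal P).\tag{4}$$

Finally, let $\mathcal Z'\subseteq\mathcal Z$, and let $\mathcal X\subseteq A$ consist of the codewords vanishing on $S'=\operatorname{supp}\mathcal Z'$. The spaces $A*\mathcal Z'$ and $\mathcal X*\mathcal Z$ have disjoint supports, so
$$m(\mathcal Z)\ge m(\mathcal Z')+\dim(\mathcal X*\mathcal Z)\ge m(\mathcal Z')+\dim(A|S)-\dim(A|S').\tag{5}$$

### 3.2 Tight strips

Call $B_0$ *tight* if $|\operatorname{supp}B_0|=9+\delta(B_0)$. Suppose it is tight. Let $M=\operatorname{supp}B_0\setminus\operatorname{supp}C_0$, and let the sets $S_i$ be the classes of $B_0$ on the rest of its support.

By (2) and Lemma 1(a), $C_0|\operatorname{supp}B_0$ splits along the $S_i$. Moreover, $A|\operatorname{supp}B_0$ is the orthogonal complement of $B_0*C_0$, so it splits along the $S_i$ and $M$. Put $\delta_i=\dim(C_0|S_i)$ and $n_i=\dim(A|S_i)=|S_i|-\delta_i$. Then
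$$\sum\delta_i=\delta(B_0),\qquad|M|+\sum n_i=9.$$

Let $\mathcal Y_i\subset B_0$ be the pencil vanishing on $S_i$, and put $\mathcal Z_i=\operatorname{Ann}\mathcal Y_i$. Then $\delta(\mathcal Y_i)=\delta(B_0)-\delta_i$. The codewords $X$ vanishing on $\operatorname{supp}B_0\setminus S_i$ form an $n_i$-dimensional subspace of the strip $\{X:X\mathcal Y_i=0\}$. Thus $1\le n_i\le3$.

### 3.3 Koszul inequalities

Let $\mathcal Z\subseteq C_0$ have dimension $e$ and support $S$, and regard each $c_t$ as an element of $\mathcal Z^*$. For $P\subseteq\mathbb F^S$, define
$$K_p(P)=\{f\in P\otimes\Lambda^p\mathcal Z^*:c_t\wedge f_t=0\text{ for all }t\in S\},\qquad k_p(P)=\dim K_p(P).$$
We abbreviate $k_p(A|S)$ to $k_p(A)$, and similarly for other codes. Note that $K_1(P)\cong\{\mu\in\mathbb F^S:\mu*\mathcal Z\subseteq P\}$.

The space $K_p(P)$ is the kernel of the natural map from $P\otimes\Lambda^p\mathcal Z^*$ to
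$$H_p=\bigoplus_{t\in S}\Lambda^p(\mathcal Z^*/c_t).$$
For $p+q=e-1$, the pairing $\sum_tf_t\wedge c_t\wedge g_t$ between $H_p$ and $H_q$ is perfect. Let $\rho$ be its rank on the images coming from $P$ and $P'$. Sylvester's inequality gives
$$\tbinom{e-1}p\,s\ge\tbinom ep\dim P-k_p(P)+\tbinom eq\dim P'-k_q(P')-\rho.\tag{6}$$
For $P=A|S$ and $P'=B_0|S$, we have $\rho=0$.

The components of $(c_t\wedge f_t)_t$ lie in $P*\mathcal Z$. It therefore suffices to test their vanishing at $\dim(P*\mathcal Z)$ suitable terms, and so
$$\tbinom{e-1}p\dim(P*\mathcal Z)\ge\tbinom ep\dim P-k_p(P).\tag{7}$$

Write $f\in A\otimes\Lambda^p\mathcal Z^*$ as a 3×3 matrix of $p$-forms. By (1), $f$ is orthogonal to $B\otimes\Lambda^q\mathcal Z^*$ exactly when each of its columns $(p_1,p_2,p_3)$ satisfies
$$\textstyle\sum_jz_{1j}\wedge p_j=\sum_jz_{2j}\wedge p_j=0.\tag{8}$$
In particular, elements of $K_p(A)$ satisfy (8).

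## 4 Restricted Products

This section makes no assumption on $|\Omega|$.

### 4.1 Subspaces of a square

Up to a change of bases, a net in a square is either *symmetric* ($z_{12}=z_{21}$) or *triangular* ($z_{22}=0$). A triangular net contains its first-column pencil $\mathcal P$ and its first-row pencil $\mathcal P'$.

**Lemma 2.** *A net in a square has $m\ge9+\alpha$. If it is symmetric and $s=9+\alpha+\beta$, then $B_0|S$ splits along its classes. If it is triangular, then*
$$2s\ge15+\alpha+\beta+\delta(\mathcal P)+\delta(\mathcal P').$$

*Proof.* Take $p=q=1$, $P=A|S$ and $P'=B|S$.

For a symmetric net, (8) forces $p_1,p_2\in\langle z_{12}\rangle$, and then $p_1=p_2=0$. So $\rho=18$, and $\mu*\mathcal Z\subseteq A|S$ implies $\mu*\mathcal Z\subseteq A_0|S$. Thus $k_1(A)\le\alpha$, and likewise $k_1(B)\le\beta$. Inequality (7) gives $m\ge9+\alpha$, and (6) gives $s\ge9+\alpha+\beta$. Equality in the latter forces $k_1(B)=\beta$. By Lemma 1(a), $K_1(B)$ then splits along the classes, and so does $B_0|S=K_1(B)*\mathcal Z$.

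For a triangular net, (8) says that $p_1=0$ and $p_2\in\langle z_{12}\rangle$. So $\rho=15$, and
$$2s\ge21+3\alpha+3\beta-k_1(A)-k_1(B).\tag{9}$$
Each $\mu\in K_1(A)$ satisfies $\mu*\mathcal P\subseteq A_0|S$, so the restrictions $\mu|\operatorname{supp}\mathcal P$ span at most $\alpha$ dimensions. The $\mu$ vanishing on $\operatorname{supp}\mathcal P$ embed in the kernel of $A|S\to A|\operatorname{supp}\mathcal P$. Hence $k_1(A)\le2\alpha+3-\delta(\mathcal P)$. Together with the transposed bound, this proves the last claim. The bound on $m$ follows from (4) and (5). ∎

**Lemma 3.** *A square $Q$ has $s\ge11+\alpha+\beta$ and $m\ge11+\alpha$. If $s=11+\alpha+\beta$, then $A_0|S$ or $B_0|S$ splits along the classes of $Q$.*

*Proof.* Consider the triangular net spanned by a generic column pencil $\mathcal P$ and a generic row pencil $\mathcal P'$ of $Q$. Both pencils have support $S$. For this net, $K_1(A)$ lies in
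$$L=\{\mu:\mu*\mathcal P\subseteq A_0|S\},$$
which has dimension at most $\alpha$ and does not depend on $\mathcal P'$.

Suppose $k_1(A)=\alpha$ for generic choices. Then $K_1(A)=L$, and varying $\mathcal P'$ gives $L*Q\subseteq A|S$. Since symmetric nets span $Q$, it follows that $L*Q\subseteq A_0|S$. By Lemma 1(a), $A_0|S=L*Q$ splits along the classes of $Q$. The same applies to $B$, and (9) gives the claims about $s$.

This argument uses (1) only for $Z\in Q$. Choose $m$ terms whose tensors $a_t\otimes(c_t|Q)$ form a basis of the span of all such tensors, and absorb the other terms into the $b_t$. This gives an identity of the same kind with $m$ terms and the same $\alpha$. Hence $m\ge11+\alpha$. ∎

### 4.2 Wide subspaces

**Lemma 4.** *A wide 4-dimensional $\mathcal Z$ has $m\ge12$. If $k_1(A)>0$, then one of the following holds:*

- *$\mathcal Z$ contains a column pencil $\mathcal P$, and $k_1(A)\le6-\delta(\mathcal P)$;*
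- *$\mathcal Z$ contains a net $\mathcal Z'$ lying in a square, and $k_1(A)\le3-\alpha(\mathcal Z')$.*

*Proof.* A solution of (8) is a linear map $p:\mathcal Z\to\mathbb F^3$ with $Z'p(Z)=Zp(Z')$.

Suppose $\mathcal Z$ contains $\mathcal P=\{wu\}$. Taking $Z,Z'\in\mathcal P$ shows that $u\,p(\mathcal P)=0$. For any $Z\in\mathcal Z$ we have $Zp(wu)=w\,(u\,p(Z))$. If $u\,p\ne0$, then $p(\mathcal P)=\ker u$ and all the restrictions $Z|\ker u$ are proportional, which gives $\dim\mathcal Z\le3$. So $u\,p=0$, and wideness gives $p(\mathcal P)=0$. Therefore each $\mu\in K_1(A)$ vanishes on $\operatorname{supp}\mathcal P$, and $k_1(A)\le6-\delta(\mathcal P)$.

Suppose there is no column pencil. The matrices in $\ker p$ kill $\operatorname{im}p$, so a nonzero $p$ has rank one. Write $p=c\otimes\psi$. The net $\mathcal Z'=\ker c$ kills $\psi$. Here $c$ and $\psi$ determine each other up to scalars, and a sum of two solutions cannot have rank two. So $p$ is unique up to a scalar. Each $\mu\in K_1(A)$ therefore corresponds to a codeword $\psi\varphi$ vanishing on $\operatorname{supp}\mathcal Z'$, which gives the second bound.

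If $k_1(A)=0$, then $m\ge12$ by (7). Otherwise use (5) with (4) or Lemma 2. ∎

The *rank* of a hyperplane $E\subset C_0$ is the matrix rank, 1 or 2, of its defining form. For a symmetric matrix $G$, put $\widehat G=\sum G_{kl}\,z_{1k}\wedge z_{2l}$. Let $\ell_\psi$ be the span of the two entries of $Z\psi$, viewed as linear forms. On $C_0$, the form $\widehat G$ has rank $2\operatorname{rk}G$, and its radical is the annihilator of all $\ell_\psi$ with $\psi\in\operatorname{im}G$.

For a rank-two hyperplane we use the normal form $z_{12}=z_{21}$ and the following notation:

- $\mathcal P$ is the third-column pencil, and $\Pi=\operatorname{supp}E\setminus\operatorname{supp}\mathcal P$;
- $\mathcal X=\operatorname{Ann}\mathcal P\subseteq A$, $x=\dim\mathcal X=6-\delta(\mathcal P)$, and $D=\dim(\mathcal X*E)$.

**Lemma 5.** *Every hyperplane $E\subset C_0$ has $m\ge14$. Consequently $m(C_0)\ge15$.*

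(a) *Let $E$ have rank two. Each $f\in K_2(A)$ equals $\widehat G$ for a symmetric matrix $G$ of codewords of $A$. For $t\in\Pi$, the third row of $G_t$ is zero. For $t\in\operatorname{supp}\mathcal P$, $G_t$ can be nonzero only if $c_t\in\ell_{\psi_t}$ for some $\psi_t$. This $\psi_t$ is unique up to a scalar, its third entry is nonzero, and $G_t\in\langle\psi_t\psi_t^\top\rangle$.*

(b) *In the same case, the $f$ vanishing on $\operatorname{supp}\mathcal P$ form a space of dimension $3x-D$. Moreover, $D\ge3x/2$ and $k_2(A)\le9+x/2$.*

(c) *Let $E$ have rank one, so that it contains a square $Q$. If $\alpha(Q)=3$ and some $c_t|Q$ has rank two, then $k_2(A)\le11$.*

*Proof.* (a) Put $N=\langle z_{11},z_{12},z_{22}\rangle$. The map
$$(p_1,p_2)\mapsto(z_{11}\wedge p_1+z_{12}\wedge p_2,\ z_{12}\wedge p_1+z_{22}\wedge p_2)$$
is a bijection $N^2\to(\Lambda^2N)^2$ and a surjection $(\Lambda^2N)^2\to(\Lambda^3N)^2$. Grade the 2-form solutions of (8) by degree in $z_{13},z_{23}$, with $p_1,p_2$ of degree $d$ and $p_3$ of degree $d-1$. For $d=0,1,2,3$ the solution spaces have dimensions $4,3,2,1$.

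Every totally symmetric tensor $F$ gives a solution $p_j=\sum F_{jkl}\,z_{1k}\wedge z_{2l}$. The map $G\mapsto\widehat G|E$ is injective, since a nonzero $\widehat G$ can vanish on a hyperplane only if that hyperplane has rank one. So these ten dimensions account for all solutions, and $f=\widehat G$.

The condition $c_t\wedge\widehat G_t=0$ says that $\widehat G_t$ vanishes on a subspace of codimension two in $C_0$. Thus $\operatorname{rk}G_t\le2$. If the rank is two, this subspace contains the radical. That forces $\operatorname{im}G_t=\langle e_1,e_2\rangle$ and $c_t\in N$. If $G_t=\psi\psi^\top$, the condition says that $c_t\in\ell_\psi$ in $E^*$.

Now $c_t\in N$ exactly when $t\in\Pi$. Also $\ell_\psi\subset N$ if $\psi_3=0$, and $\ell_\psi\cap N=0$ otherwise. A linear space of symmetric matrices of rank at most one has dimension at most one, which gives the uniqueness of $\psi_t$.

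(b) The $f$ in question lie in $\mathcal X\otimes\Lambda^2N\cong\mathcal X\otimes(E/\mathcal P)$. They form the kernel of the product map onto $\mathcal X*E$.

Apply (7) to $\mathcal X$ and the symmetric net in the first two columns. Matrices in $\mathcal X$ have zero third row, so (8) gives $k_1(\mathcal X)=0$. Hence $2D\ge3x$.

By (4) and (a), restriction of $f$ to $\operatorname{supp}\mathcal P$ has rank at most $9-x$. Hence $k_2(A)\le9+2x-D\le9+x/2$.

(c) Normalize $E$ to $z_{21}=0$, so that $Q$ consists of the last two columns. Write $p_j=\bar p_j+z_{11}\wedge\xi_j$ with $\bar p_j,\xi_j$ forms on $Q$.

Modulo $z_{11}$, equations (8) show that $\bar p_2,\bar p_3$ have the form $\widehat G$ with $G$ symmetric 2×2. This is seen by separating degrees in the two rows. The coefficients of $z_{11}$ give
$$\bar p_1=z_{12}\wedge\xi_2+z_{13}\wedge\xi_3,\qquad z_{22}\wedge\xi_2+z_{23}\wedge\xi_3=0,$$
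so $\bar p_1$ has this form too.

For $t\in\operatorname{supp}Q$, the value $f_t|Q$ is therefore confined to a space of dimension at most one. That space is zero if $c_t|Q$ has rank two. Since $A|\operatorname{supp}Q$ has dimension 9, the restrictions $f|Q$ span at most 8 dimensions. If $f|Q=0$, then $f=z_{11}\wedge g$, where $g$ lies in the space $K_1(A)$ of $Q$. That space has dimension at most $\alpha=3$, as in Lemma 2. This proves (c).

Finally we bound $m$. In rank one, Lemma 3 and (5) give $m\ge14$. In rank two, (4) and (5) give $m\ge12-x+D$. If $m\le13$, then $x\le2$ and $k_2(A)\le10$, so (7) gives $6m\ge80$, a contradiction. Passing from $C_0$ to the hyperplane vanishing at one term lowers $m$, so $m(C_0)\ge15$. ∎

### 4.3 Three auxiliary facts

**Lemma 6.** *If every $c_t$ has rank at most one on $C$, on $C_0$, or on a square $Q$, then respectively $|\Omega|\ge27$, $m(C_0)\ge18$, or $m(Q)\ge12+\alpha$.*

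*Proof.* Take a generic row $u$ of the space in question, and suppose $\sum_iX_i*(e_iu)=0$. As the $c_t$ have rank at most one, rescaling coordinates gives the same relation for every row $u'$ of that space. Hence $u'X_i=0$ for all $i$ and $u'$.

In the first two cases all $X_i$ vanish, which gives 27 and 18 independent products. For $Q$ they lie in $A_0$, which gives 12 products independent modulo $A_0*Q$. Also $\dim(A_0*Q)\ge\alpha$. ∎

Let $\mathcal Z$ be a wide net that is not a strip. Call $\psi\ne0$ *special, with form $c$*, if $Z\psi=c(Z)w$ for some fixed $w$ and all $Z\in\mathcal Z$. If $X|S$ is supported in the class of $t$, then every nonzero column of $X$ is special with form $c_t$.

Suppose there is a basis $\psi_i$ of special columns. Their forms are independent, and $\mathcal Z=\langle w_iu_i\rangle$, where the $u_i$ are the dual basis. A combination of the $\psi_i$ is then special only if the $w_i$ involved are all parallel.

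**Lemma 7.** *Let $\mathcal Z$ be a wide net, not a strip, with $m=9$. Then one of the following holds:*

- *$\mathcal Z$ is spanned by three codewords $w_iu_i$ with disjoint supports, pairwise independent $w_i$, and $m=3$ each;*
- *$\mathcal Z$ is the sum, with disjoint supports, of a codeword with $m=3$ and a pencil with $m=6$ that lies in a strip.*

*Proof.* By Lemma 1(a), $A|S$ splits along the classes of $\mathcal Z$. Thus the special columns span $\mathbb F^3$, and every $c_t$ is the form of a special column. Grouping the $w_iu_i$ by parallel $w_i$ gives two or three subspaces with disjoint supports. The values of $m$ add up, and each is at least three times the dimension. ∎

**Lemma 8.** *Let $R\subseteq\mathbb F^S$ be a pencil. Put $d'=\dim(\mathcal Z|\operatorname{supp}R)$, and let $d$ be the least value of $\dim(\mathcal Z|\operatorname{supp}Y)$ over nonzero $Y\in R$.*

(a) *If $d\ge2$ and $d'\ge3$, then $k_2(R)\le3$. Equality requires $R$ to have exactly three classes, with the $c_t$ proportional within each.*

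(b) *If $d\ge3$ and $d'\ge4$, then $k_2(R)=0$.*

*Proof.* Write $f=Y'\otimes f'+Y''\otimes f''$ for a basis $Y',Y''$ of $R$.

(a) Suppose the forms $c_t$ of some class span at least two dimensions, and choose $Y'$ vanishing on that class. Then $f''$ is confined to a line. When $f''=0$, so is $f'$. Hence $k_2\le2$.

Otherwise take three classes with independent forms $c_1,c_2,c_3$. Scale the values of $f$ on them so that $f_1+f_2+f_3=0$. The solutions are $f_i=\sum_j\gamma_{ij}\,c_i\wedge c_j$ with $\gamma$ symmetric, and they form a 3-dimensional space. On a fourth class the value of $f$ is $\sum\lambda_if_i$ with distinct $\lambda_i$. This ranges over all of $\Lambda^2\langle c_1,c_2,c_3\rangle$, so the fourth class imposes a further condition.

(b) If $f=Y\otimes g\ne0$, the 2-form $g$ has three independent linear factors, which is impossible. So $f',f''$ are independent, and the forms of each class span at most two dimensions. Since $d\ge3$, there are at least three classes. The pencil $\langle f',f''\rangle$ thus contains three decomposable forms, so it is a line of the Grassmannian. All its linear factors lie in one 3-dimensional space, contradicting $d'\ge4$. ∎

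## 5 Ruling Out Disjoint Supports

From now on, assume $|\Omega|\le21$. We repeatedly combine (2) and (3) with
$$|\operatorname{supp}\mathcal Y|+s(\operatorname{Ann}\mathcal Y)\le21.$$

### 5.1 Pencils and strips

**Lemma 9.** *Every strip has $\delta\ge4$, and hence at least 13 terms in its support. Every pencil in a strip has $\delta\ge3$ and $\varepsilon\ge1$, and hence at least $7+\delta\ge10$ terms in its support.*

*Proof.* Subspaces of $C_0$ of dimensions $3,4,5,6$ have $m\ge9,11,14,15$, respectively. This excludes $\delta(B_0)\le2$. It also excludes $\delta(\mathcal Y)\le1$ for a pencil $\mathcal Y\subset B_0$, since then $\beta(\operatorname{Ann}\mathcal Y)=1$. So strips have at least 12 terms in their supports, and their pencils have at least 8.

*Step 1: $\delta(B_0)\ne3$.* Otherwise $B_0$ is tight, and $\mathcal Z=\operatorname{Ann}B_0$ has $s=m=9$. Since $\delta(\mathcal Y_i)\ge2$, there are three classes $S_i$, each with $\delta_i=1$. By (3), $m(\mathcal Z_i)\le9+n_i$. So $n_i\ge2$, and $n_i=3$ if $\mathcal Z_i$ is wide.

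Suppose $\mathcal Z$ is wide. Lemma 7 and the support bounds above show that it is spanned by three codewords $w_lu_l$ of weight 3 with disjoint supports. Let $\psi_l$ be the basis dual to the $u_l$. Since $n_1=3$, the codewords of $A$ vanishing on $\operatorname{supp}B_0\setminus S_1$ form a strip $\{\psi\varphi_1\}$.

Choose $v$ with $\varphi_1v=1$, and choose $\omega_l\notin\langle\omega\rangle$ with $\omega_lw_l=0$. The codeword $X=\psi_l\varphi_1$ vanishes on the supports of the two $w_ju_j$ with $j\ne l$. The codeword $Y=v\omega_l$ vanishes on the support of $w_lu_l$. So $X*Y$ is supported in $S_1$. The three independent forms $Z\mapsto\omega_lZ\psi_l$ on $C_0$ therefore lie in the span of the $c_t$ with $t\in S_1$. This contradicts $\delta_1=1$.

Suppose instead that $\mathcal Z$ lies in a square. At least two of the $\mathcal Z_i$ are wide, so $|M|\le1$. Lemma 2 gives $\alpha(\mathcal Z)=0$. Hence $A_0$ is tight on the same 12 terms. By symmetry, it has three classes apart from a set $M'$ with $|M'|\le1$.

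If $\mathcal Z_i$ is wide, then $A_0|S_i$ has dimension 3. It thus equals $A|S_i$, the orthogonal complement in $\mathbb F^4$ of a vector with no zero entry. The four terms of $S_i$ then lie in distinct classes of $A_0$, so one of them lies in $M'$. This happens for two values of $i$, a contradiction.

*Step 2: $\delta(\mathcal Y)\ne2$ for pencils.* Otherwise $\mathcal Z=\operatorname{Ann}\mathcal Y$ has $\beta=1$. It also has $m\ge12$, because a square has $\alpha\ge1$ by Step 1. Hence $|\operatorname{supp}\mathcal Y|=8$, $\varepsilon(\mathcal Y)=0$ and $s(\mathcal Z)=13$.

If $\mathcal Z$ were a square, Lemma 3 would show that $A_0|S$ or $B_0|S$ is supported in one class. That strip would have $\delta\le3$. So the annihilator of a pencil is never a square, and $\mathcal Z$ is wide.

Since $\varepsilon(\mathcal Y)=0$, a whole strip of $A$ vanishes on $\operatorname{supp}\mathcal Y$. Apply a cyclic shift and call this strip $B_0$. It is tight, with 13 terms and $\delta=4$. The old $\mathcal Y$ becomes a column pencil $\mathcal P=\operatorname{Ann}B_0$. The old $\mathcal Z$ becomes a 4-dimensional $\mathcal X\subset A$ supported in $\operatorname{supp}B_0$. The columns of $\mathcal X$ lie in a plane, and its rows span $\mathbb F^3$.

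Let $\mathcal X_i\subseteq\mathcal X$ be the subspace vanishing on $S_i$. Then $\dim\mathcal X_i\ge4-n_i\ge1$ and $\mathcal X_i*\mathcal Z_i=0$. So $\mathcal Z_i$ kills a column $\psi_i$, and $\mathcal X_i\subseteq\{\psi_i\varphi\}$. As $\mathcal Z_i$ is not a square, $\delta_i=1$, and there are four classes.

Each $\mathcal X_i$ has at most 11 terms in its support, so it is not a strip, and $n_i\ge2$. Since $\sum n_i\le9$, three classes, say $i=1,2,3$, have $n_i=2$, $|S_i|=3$ and $\dim\mathcal X_i=2$. Their columns $\psi_i$ are not all parallel, since $\mathcal Z_1+\mathcal Z_2+\mathcal Z_3$ has dimension 5. We may assume that $\psi_3$ is parallel to neither of the others. Then
$$\mathcal X=\mathcal X_1\oplus\mathcal X_3=\mathcal X_2\oplus\mathcal X_3.$$
If $\psi_1$ and $\psi_2$ are parallel, then $\mathcal X_1=\mathcal X_2$ has at most 7 terms in its support. Otherwise all three pencils have the same row space, so the rows of $\mathcal X$ span only a plane. Both cases are impossible.

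Finally, $\varepsilon(\mathcal Y)=0$ would give a strip whose support, of at least 13 terms, avoids the at least 9 terms of $\operatorname{supp}\mathcal Y$. ∎

In particular, every square has $\alpha,\beta\ge2$ and $m\ge13$. Every 4-dimensional subspace of $C_0$ has $\beta\ge2$ and $s\ge14$.

**Lemma 10.** *A square with $\alpha=\beta=2$ has $s\ge16$. Consequently, two weight-3 codewords of different codes have intersecting supports.*

*Proof.* Suppose $s\le15$, and put $P=\Omega\setminus S$. Let $X_0\in A_0$ and $Y_0=v_0\omega\in B_0$ be nonzero and supported in $P$. By Lemma 3, $s=15$ and, after transposing if necessary, $B_0|S$ has a basis supported in two classes $T',T''$ of $Q$. These classes are distinct, since $\delta(B_0)\ge4$.

Some pencil $\mathcal Y'\subset B_0$ containing $Y_0$ is supported in $P\cup T'$. So the net in $Q$ vanishing on $T'$ has $s\le11$. This net has $\alpha,\beta\ge1$ and $s\ge9+\alpha+\beta$. Thus equality holds, $|P|=6$ and $|T'|=4$. Also, some pencil $\mathcal X'\subset A_0$ containing $X_0$ is supported in $P\cup T'$.

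By Lemma 9, both pencils have support exactly $P\cup T'$ and $\delta=3$. Take generic $X'\in\mathcal X'$ and $Y'=v'\omega\in\mathcal Y'$. Define $X''$ and $Y''=v''\omega$ in the same way from $T''$.

The strip $A_0$ is supported on the 14 terms of $P\cup T'\cup T''$, where $B$ has dimension 9. The nets $X'*C_1$ and $X''*C_1$ lie in the 5-dimensional orthogonal complement of $B$. So they share a nonzero vector $X'*Z'=X''*Z''$, which is supported in $P$. Hence $Z'$ vanishes on $T'$ but not on $P$. In particular $Z'\notin Q$, so $\omega Z'\ne0$. The same holds for $Z''$ and $T''$.

Now $Y'*Z'$, $Y''*Z''$ and $Y_0*C$ are supported in $P$. So every $X$ vanishing on $P$ satisfies the five independent equations
$$Xv_0=0,\qquad\omega Z'Xv'=0,\qquad\omega Z''Xv''=0.$$
Thus $\dim(A|P)\ge5$. We also found a nonzero vector supported in $P$ and orthogonal to $B$. By symmetry, $\dim(A|P)=\dim(B|P)=5$, and the five equations characterize vanishing on $P$.

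For $X=\psi\varphi$ the equations reduce to $\varphi v_0=0$, since $Z'\psi=Z''\psi=0$. So some nonzero $X\in\mathcal X'$ is supported in $T'$, and $\delta(X)\le1$ by (2). Also $\delta(X_0)\le|P|-\dim(B|P)=1$. Hence $\delta(\mathcal X')\le2$, a contradiction.

For the consequence, weight-3 codewords have rank one, because a matrix of rank $r$ has weight at least $3r$. Given such codewords $\psi\varphi\in A$ and $v\omega\in B$, the corresponding square vanishes on both supports and has $\alpha=\beta=2$. ∎

**Lemma 11.** *A hyperplane $E\subset C_0$ with $\beta=2$ has $s\ge17$. Consequently, a rank-one codeword either has weight 3, or has both excesses at least 2 and weight at least 7.*

*Proof.* Suppose $s\le16$. Inequality (6) with $p=q=2$ gives
$$k_2(A)+k_2(B_0)\ge14.$$

By Lemma 9, the pencil $B_0|S$ has $d\ge2$ and $d'\ge3$. Suppose it has exactly three classes, with proportional $c_t$ in each. Each class is avoided by a 4-dimensional subspace of $E$, so it has at most $s-14$ terms. Then $|\operatorname{supp}B_0|\le21-s+3(s-14)\le11$, which is impossible. So $k_2(B_0)\le2$ by Lemma 8.

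If $E$ has rank two, then $x\le3$ by Lemma 9, so $k_2(A)\le10$.

If $E$ has rank one, let $Q\subset E$ be its square. If $\alpha(Q)=2$, then $s(Q)<s(E)$ because $E$ is wide, and this contradicts Lemma 10. So $\alpha(Q)=3$. Since $m(Q)\le14$, Lemma 6 shows that some $c_t|Q$ has rank two. Lemma 5(c) gives $k_2(A)\le11$. In both cases we have a contradiction.

Now let $Y\in B_0$ have $\delta\le1$. If its weight is at least 5, a hyperplane in $\operatorname{Ann}Y$ has $\beta=2$ and $s\le16$. If its weight is 4, then (2) lets us choose the strip so that $\delta=0$. The hyperplane vanishing at one further term then has the same properties. ∎

### 5.2 Codewords of weight three

**Lemma 12.**

(a) *A pencil in $C_0$ with $s\le8$ contains a codeword of weight 3. In particular, if $\delta(B_0)=4$, then $\operatorname{Ann}B_0$ contains one.*

(b) *A wide net that is not a strip has $m\ge10$.*

(c) *If a pencil $\mathcal Y\subset B_0$ has $\delta=3$, then $\operatorname{Ann}\mathcal Y$ has $s=11$ and contains a codeword of weight 3.*

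*Proof.* (a) The pencil is not wide and does not lie in a strip. So it lies in a square $Q$, its rows and columns span planes, and it contains a rank-one $Z$. Multiplying $Z$ by its two blocks gives spaces supported in $S$ and orthogonal to $A$ and $B$, respectively. So if both excesses of $Z$ are at least $h$, then
$$s\ge6+\max(\alpha,\beta)+h.\tag{10}$$

If $Z$ does not have weight 3, Lemma 11 gives $s=8$ and $\alpha=\beta=0$. Then $B_0$ is tight with 13 terms, and every $\delta_i=1$ by Lemma 9. Some $\mathcal Z_i$ is not contained in $Q$ and is therefore wide. This gives $6+n_i\ge9$, so $|S_i|=4$. But then $|\operatorname{supp}\mathcal Y_i|\le9$, contradicting Lemma 9.

(b) Apply Lemma 7. A pencil there with $m=6$ would have $\varepsilon=0$. A rank-one codeword with $m=3$ has a zero excess, and hence weight 3. Three of these would give $s=m=9$ and $\beta=0$. Both outcomes contradict Lemma 9.

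(c) The net $\mathcal Z=\operatorname{Ann}\mathcal Y$ has $s\le11$ and $\beta=1$, and it is not a strip. By (b) or Lemma 2, it has $m\ge10$, so $s=11$.

Suppose it lies in a square. Then $\alpha=1$. It is not triangular, since Lemmas 2 and 9 would give $2s\ge23$. So $B_0|S$ is supported in one class, by Lemma 2. Thus $\delta(B_0)=4$, and (a) applies.

We may therefore assume that $\mathcal Z$ is wide and $\delta(B_0)\ge5$. Take $Y\in B_0\setminus\mathcal Y$ and put $T=S\cap\operatorname{supp}Y$. The space $Y*\mathcal Z$ has dimension at least 2, so it is the entire orthogonal complement of $A|S$. Hence $\operatorname{Ann}B_0$ is spanned by one codeword $Z_0\in\mathcal Z$, and $|T|\ge14-10=4$.

For each $t\in S\setminus T$ there is an $X_t\in A$ whose restriction to $S$ is the unit vector at $t$. The codewords vanishing on $S\setminus T$ form a space $A_T$ of dimension $|T|-2$.

If $Z_0$ has rank one, then $A$ restricts onto all of $\mathbb F^{\operatorname{supp}Z_0}$. By (2), $Z_0$ has a zero excess, so it has weight 3.

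Otherwise let $\psi_0$ span the kernel of $Z_0$. Then $A_T\subseteq\{\psi_0\varphi\}$. Since $A_T*\mathcal Z$ is supported in $T$ and orthogonal to $Y$,
$$(|T|-2)\dim(\mathcal Z\psi_0)\le|T|-1.$$
So $\psi_0$ is special.

The matrices $Z_0X_t$ span the 6-dimensional space $Z_0A$. Choose columns $\psi_1,\psi_2$ of the $X_t$ with independent images under $Z_0$. Then $\psi_0,\psi_1,\psi_2$ is a basis of special columns. We may assume that $w_2$ is parallel to neither $w_0$ nor $w_1$.

Unless $c_t$ is proportional to the form of $\psi_2$, the columns of $X_t$ lie in $\langle\psi_0,\psi_1\rangle$, and so $Z_0X_t\in\{w_1\varphi\}$. At least three terms must therefore have the form of $\psi_2$. The pencil in $\mathcal Z$ vanishing on them has $s\le8$, and (a) applies. ∎

**Lemma 13.** *No codeword has weight 3.*

*Proof.* Suppose $Y_0\in B_0$ has weight 3. By Lemmas 10 and 12, $\delta(B_0)\ge5$, and every pencil $\mathcal Y$ with $Y_0\in\mathcal Y\subset B_0$ has
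$$\delta(\mathcal Y)\ge4,\qquad|\operatorname{supp}\mathcal Y|\ge11.\tag{11}$$

Since $m(C_0)\le16$, Lemma 6 gives a term whose form has rank two on $C_0$. Let $E$ be the hyperplane it defines. Lemma 11 gives $s(E)=17$, so four terms lie outside $\operatorname{supp}E$. Lemma 8(b) gives $k_2(B_0)=0$, and (6) gives $k_2(A)\ge8$.

*Step 1: $x\le2$ and $D\ge2x$.* We use the notation of Lemma 5. If $\varepsilon(\mathcal P)=1$, then $\beta(\mathcal P)=1$, so a pencil $\mathcal Y$ as in (11) vanishes on $\operatorname{supp}\mathcal P$.

Suppose $x=3$. By Lemma 12(c), $\mathcal X$ has 11 terms in its support and contains a weight-3 codeword $X$. The remaining 10 terms support $\mathcal P$, so $\varepsilon(\mathcal P)=1$.

The support of $X$ meets that of $Y_0$. Hence $X*C_0$, which has dimension at least 2, is the full coordinate space on two terms of $\operatorname{supp}\mathcal X$. It is orthogonal to $B_0$, so $B_0$ vanishes on those terms. Thus $|\operatorname{supp}\mathcal Y|\le9$, contradicting (11).

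Suppose $x=2$ and $\mathcal X$ lies in a strip. Then $\mathcal X$ and $\mathcal P$ have supports of exactly 10 and 11 terms, and $\varepsilon(\mathcal P)=1$. This again contradicts (11).

If $x=2$ and $\mathcal X$ does not lie in a strip, it contains a rank-two matrix $X$, and $\dim(EX)=3$. If $E\mathcal X=EX$, then every element of $\mathcal X$ is $JX$ for a 2×2 matrix $J$ that preserves the symmetric matrices under right multiplication. Such a $J$ is scalar. So $D\ge\dim(E\mathcal X)\ge4$.

For $x\le1$, the bound $D\ge2x$ follows from $D\ge3x/2$.

*Step 2: many rank-one codewords.* For each direction $\psi$ with $\psi_3\ne0$, put
$$S_\psi=\{t\in\operatorname{supp}\mathcal P:c_t\in\ell_\psi\},\qquad A_\psi=\{X\in A:X|\operatorname{supp}E\text{ is supported in }S_\psi\}.$$
The sets $S_\psi$ are disjoint. The net $\{Z\in E:Z\psi=0\}$ vanishes on $S_\psi$, so $A_\psi\subseteq\{\psi\varphi\}$. We claim that $\sum_\psi\dim A_\psi\ge8-x$.

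Choose $n=9-x$ terms whose coordinates determine $A|\operatorname{supp}\mathcal P$. By Lemma 5(a), evaluation at these terms maps $K_2(A)$ into $\mathbb F^n$. By Lemma 5(b) and Step 1, the image has dimension at least $n-1$. So it is spanned by vectors with at most two nonzero coordinates.

For an element $\widehat G$ giving such a vector, the values $G_t$ on $\operatorname{supp}\mathcal P$ lie in $\langle\psi\psi^\top,\psi'\psi'^\top\rangle$ for two directions $\psi,\psi'$, or for just one. These matrices are independent modulo the symmetric matrices with zero third row, where the values on $\Pi$ lie. The coefficients of $G$ along them are therefore codewords $X,X'$ vanishing on $\Pi$. Since $G_t$ has rank at most one on $\operatorname{supp}\mathcal P$, we get $X\in A_\psi$ and $X'\in A_{\psi'}$. This proves the claim.

*Step 3: counting.* The space $A_\psi$ is supported in $S_\psi$ and four other terms. By Lemmas 9 and 11, $|S_\psi|\ge3\dim A_\psi$, unless $A_\psi$ is spanned by a weight-3 codeword $X$. In that case $|S_\psi|\ge\dim(EX)=2$.

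There are at most three such exceptions. Indeed, weight-3 codewords with distinct $\psi$ have disjoint supports, and each support meets $\operatorname{supp}Y_0$. Also $|\Pi|\ge D\ge2x$. Therefore
$$17=s(E)\ge3(8-x)-3+2x\ge19,$$
a contradiction. ∎

### 5.3 The remaining cases

**Proposition 14.** *Nonzero codewords of different codes have intersecting supports.*

*Proof.* If $Y*Z=0$, then $YZ=0$. So one of the two matrices has rank one, and the other lies in its block. It suffices to show that all excesses equal 6.

By Lemmas 11–13, all excesses are at least 2, pencils in strips have $\delta\ge4$, and strips have $\delta\ge5$. We raise these bounds in turn. Each step applies to all strips before the next begins.

*No $Y$ has $\delta=2$.* Otherwise $\operatorname{Ann}Y$ has $s\le14$ and $\beta=2$, so $m\le12$ and it is wide. Inequality (6) with $(p,q)=(1,2)$ gives $k_1(A)+k_2(B_0)\ge6$. But Lemmas 4 and 8 give $k_1(A)\le2$ and $k_2(B_0)\le3$.

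Rank-one codewords now have weight at least 9. Moreover,
$$\text{every pencil in }C_0\text{ with }\beta\le2\text{ has }s\ge9+\beta.\tag{12}$$
Use (3) if the pencil is wide, Lemma 9 if it lies in a strip, and (10) otherwise.

*No pencil $\mathcal Y$ has $\delta=4$.* Otherwise (12) gives $s(\operatorname{Ann}\mathcal Y)\ge10$. So $|\operatorname{supp}\mathcal Y|=11$ and $\dim(\mathcal Y*C_0)=4$. By Lemma 1(a), $C_0|\operatorname{supp}\mathcal Y$ splits along the classes of $\mathcal Y$.

The codeword of $\mathcal Y$ vanishing on a class has $\delta\ge3$ and weight at least 9. So exactly four classes meet $\operatorname{supp}C_0$, each in at most two terms. At least three terms therefore lie outside $\operatorname{supp}C_0$. The restrictions of $\mathcal Y$ to these four classes are orthogonal to $A*C_0$. Hence $|\Omega|\ge3+4+m(C_0)\ge22$.

*No strip has $\delta=5$.* Otherwise $\operatorname{Ann}B_0$ has at least 6 terms in its support, so $\dim(B_0*C_0)\le6$. Apply Lemma 1(b), and put $j_i=\dim(B_0|S_i)$ and $\delta_i=\dim(C_0|S_i)$. Then
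$$\sum(j_i+\delta_i-1)\le6,\qquad\sum\delta_i\ge5.$$
If all $j_i\ge2$, there are either at least two parts or a single part with $j_i=3$. Both contradict these bounds.

If $j_i=1$, a pencil of $B_0$ vanishes on $S_i$, so $\sum_{l\ne i}\delta_l\ge5$. It follows that there are six parts, all with $j_l=\delta_l=1$, and that $|\operatorname{supp}B_0|=15$. Some hyperplane $E$ therefore vanishes on a set of at least three terms, consisting of one part and the terms of $\operatorname{supp}B_0\setminus\operatorname{supp}C_0$. The restrictions of $B_0$ to the other five parts are orthogonal to $A*E$. Hence $|\Omega|\ge3+5+m(E)\ge22$.

*No $Y$ has $\delta=3$.* Otherwise the net $\mathcal Z=\operatorname{Ann}Y$ has $s\le12$ and $\beta=2$. It is not a strip. It does not lie in a square, since there $\alpha\ge2$ would give $s\ge13$. So it is wide, and $\dim(B_0*\mathcal Z)\le3$.

As $\delta(B_0)=6$, Lemma 1(a) shows that $\mathcal Z|\operatorname{supp}B_0$ splits along the classes of $B_0$. Each summand has dimension one, since pencils have $\delta\ge5$. The three resulting restrictions of $B_0$ are orthogonal to $A*\mathcal Z$. So $m\le9$, contradicting Lemma 12(b).

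*No $Y$ has $\delta=4$.* Its weight would be at least 11, and (12) gives $s(\operatorname{Ann}Y)\ge11$.

*No $Y$ has $\delta=5$.* All rank-one codewords now have weight at least 13. A nonzero $Z\in\operatorname{Ann}Y$ has weight at most 8, so it has rank two. Inequality (6) with $e=1$ bounds its weight below by $6+\alpha+\beta$. Since $\alpha,\beta\ge1$, its weight is 8 and $\beta=1$. A pencil of $B_0$ is thus supported on at most 13 terms. That pencil contains a codeword of weight at most 12, a contradiction. ∎

## 6 Ruling Out the Remaining Decompositions

By Proposition 14, the forms $c_t$ on the support of any nonzero codeword of $A$ or $B$ span $C^*$.

**Lemma 15.** *Let $E\subset C_0$ be a hyperplane.*

(a) *We have $\beta=3$ and $k_2(B_0)=0$.*

(b) *If $E$ has rank two, then $k_2(A)\le5$ and $s\ge20$.*

*Proof.* (a) Proposition 14 gives $\beta=3$. Let $f=\sum Y_i\otimes f_i\in K_2(B_0)$, with the $Y_i$ a basis and $f_1\ne0$.

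Choose terms $t_1,t_2,t_3$ successively. At each stage, take a nonzero $Y\in B_0$ vanishing at the earlier terms. Choose the new term in $\operatorname{supp}Y$ so that wedging its form with $f_1$ and the earlier forms gives a nonzero result. This is possible because the forms on $\operatorname{supp}Y$ span the 5-dimensional space $E^*$.

The three coordinates are independent on $B_0$, so $f_1$ is a combination of the values $f_{t_j}$. Each of these is killed by $c_{t_1}\wedge c_{t_2}\wedge c_{t_3}$, a contradiction.

(b) Assume $K_2(A)\ne0$. Let $K'\subseteq A^3$ be the span of the vectors $Gu^\top$, for $\widehat G\in K_2(A)$ and rows $u$. We claim that $ug\ne0$ for all nonzero $g\in K'$ and all $u\ne0$.

Suppose $ug=0$, and apply Lemma 5(a). If the third entry $g_3$ is zero, then $g$ vanishes on $\operatorname{supp}\mathcal P$, contrary to Proposition 14. Otherwise every $t\in\operatorname{supp}g_3\cap\operatorname{supp}E$ has $c_t\in\ell_{\psi_t}$ and $u\psi_t=0$. The hyperplane $E$ contains a nonzero $Z=wu$, and $g_3*Z=0$. This is again impossible.

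Since $G$ is symmetric, the claim also gives $Gu^\top\ne0$ for all nonzero $G$ and $u$. Applying Lemma 1(c) twice yields $9\ge\dim K'+2\ge k_2(A)+4$. Now (6) reads
$$6s\ge120-k_2(A),$$
and so $s\ge20$. ∎

*Proof of the Theorem.* Write $c_t(Z)=\operatorname{tr}(W_tZ)$. By Lemma 6, we may assume that $W_1$ has rank at least two. We now let $\omega$ vary in $\mathbb P^2$ and put
$$E_\omega=\{Z:\omega Z=0,\ c_1(Z)=0\}.$$
This space has dimension 5 for every $\omega$. The rank of $c_t$ on the block $\{Z:\omega Z=0\}$ is the rank of $W_t$ on $\ker\omega$. So $E_\omega$ is a rank-two hyperplane unless $W_1$ has rank two and $\omega$ lies in its row space.

*Step 1: $k_2(A)=0$ for generic $\omega$.* Otherwise let $X$ be a nonzero entry of a matrix $G$ from Lemma 5(a). For every $t\in\operatorname{supp}X$, some matrix $W_t+\lambda W_1$ has rank at most one on $\ker\omega$. This is clear if $t\notin\operatorname{supp}E_\omega$, and Lemma 5(a) gives it if $t\in\operatorname{supp}\mathcal P$. If $t\in\Pi$, it holds because a pencil of 2×2 matrices has a singular member.

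The matrices $W_t$ with $t\in\operatorname{supp}X$ span all 3×3 matrices. Choose such a $t$ with $W_t\notin\langle W_1\rangle$. If $W_1$ has rank two, also require $\operatorname{tr}(\operatorname{adj}(W_1)W_t)\ne0$. Then $\det(W_t+\lambda W_1)$ is a nonzero polynomial in $\lambda$.

Over all such $t$ there are only finitely many rank-two matrices $W_t+\lambda W_1$. A generic $\omega$ lies in none of their row spaces. So some $W_t+\lambda W_1$ has rank one, say $v\omega_0$.

If $W_1$ has rank two, then $\omega_0\operatorname{adj}(W_1)v\ne0$, so $\omega_0$ is not in its row space. Thus $E_{\omega_0}$ is a rank-two hyperplane on which both $c_1$ and $c_t$ vanish. This contradicts Lemma 15(b).

*Step 2: a degree count.* Lemma 15(b) shows that $|\Omega|=21$ and that no other $W_t$ is proportional to $W_1$. For $t\ne1$, the form $c_t$ vanishes on $E_\omega$ only if some $W_t+\lambda W_1$ equals $v\omega$. This happens at finitely many points of $\mathbb P^2$, since $W_1$ has rank at least two. Restrict to a generic line $\mathbb P^1$, which avoids these points.

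On this line the spaces $E_\omega$ form a vector bundle, with
$$0\to E\to\mathcal O^8\to\mathcal O(1)^3\to0.$$
So $E^*$ has rank 5 and degree 3, and $\Lambda^2E^*$ has rank 10 and degree 12. Each $c_t$ with $t\ne1$ is a nowhere vanishing section of $E^*$. Hence
$$H=\bigoplus_{t\ne1}\Lambda^2(E^*/c_t)$$
has rank 120 and degree $20\cdot9=180$. The pairing of Section 3.3 is a perfect pairing $H\otimes H\to\det E^*=\mathcal O(3)$.

The strips $\{v\omega\}$ form the bundle $\mathcal O(-1)^3$. By Lemma 15(a),
$$\mathcal B=\mathcal O(-1)^3\otimes\Lambda^2E^*$$
is a subbundle of $H$, of rank 30 and degree 6. Its orthogonal complement has quotient $H/\mathcal B^\perp\cong\mathcal B^*(3)$, of degree 84. Thus $\mathcal B^\perp$ has rank 90 and degree 96.

The bundle $A\otimes\Lambda^2E^*$ has rank 90 and degree 108. It maps into $\mathcal B^\perp$, and by Step 1 this map is generically injective. Its determinant is a nonzero section of a line bundle of degree $96-108=-12$ on $\mathbb P^1$. This is impossible, so $|\Omega|\ge22$. ∎

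## 7 Conclusion

Over every field, the rank of 3×3 matrix multiplication is 22 or 23. In particular, no exact 3×3 decomposition, symmetric or not, gives a better exponent than Strassen's.

We do not decide between 22 and 23, and the theorem does not concern border rank. With 22 terms, the bundle $\mathcal B^\perp$ would have rank 96, so the determinant argument would no longer apply. The counts of Section 5 would also need to be strengthened.
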